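\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2.2cm,right=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cam}{\mathcal{C}_{am}}
\newcommand{\tpsi}{\tilde\psi}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\tl}{\tilde\ell}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\tk}{\tilde\kappa}

\title{On reflections of Archimax copulas:\\ Frank's theorem without associativity and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent By a classical theorem of Frank, a bivariate Archimedean copula has an Archimedean survival copula only if it is a Frank copula. We prove that this rigidity persists in the much larger family $\Cam$ of bivariate Archimax copulas, whose members are in general neither associative nor exchangeable. The survival copula of $C\in\Cam$ is Archimax if, and only if $C$ is a Frank copula, the limit cases $W$, $\Pi$ and $M$ included. In particular, no other Archimax copula is radially symmetric. No smoothness, strictness or regular variation is assumed.\\
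If only one coordinate is reflected, exactly one additional one-parameter family appears; its members are supported on two line segments. In dimension $d\geq3$, and for $d$-monotone generators, we determine all Archimax copulas which remain Archimax after some of the coordinates are reflected. Finally, we show that a bivariate copula and its survival copula are both uniform limits of Archimax copulas precisely if the copula is an ordinal sum of Frank copulas.
\end{abstract}

{\small\textit{2020 MSC}: 62H05, 39B22, 62G32, 60E05}

\section{Introduction}
Reflecting coordinates is the standard way of obtaining new dependence models from a given family of copulas. If $(U_1,U_2)$ has copula $C$, then the copula $\hat C$ of $(1-U_1,1-U_2)$ is the survival copula of $C$, and $C$ is called radially symmetric if $\hat C=C$. For Archimedean copulas $C(u,v)=\psi(\varphi(u)+\varphi(v))$, \citet{frank} showed that $\hat C$ is again Archimedean only for the one-parameter family
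$$
F_\theta(u,v)=-\frac1\theta\log\left(1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\right)
$$
and its limit cases. This theorem is the origin of the Frank family, see \citep{genest,nelsen}. Building upon it, \citet{kmp2002} characterized the radially symmetric associative copulas. Both results rely on associativity.

Archimax copulas, introduced by \citet{cfg}, are of the form
$$
C(u,v)=\psi\left((\varphi(u)+\varphi(v))A\left(\frac{\varphi(u)}{\varphi(u)+\varphi(v)}\right)\right)
$$
with a convex generator $\psi$ and a Pickands dependence function $A$. They comprise all Archimedean and all Extreme Value copulas (EVCs). We refer to \citep{charp} for the multivariate version and to \citep{chatelain,dt} for identifiability and inference. \citet{dietrich} described how they distribute their mass in terms of two systems of curves: the convex level curves, and the increasing curves along which $\varphi(v)/\varphi(u)$ is constant. This description singles out one orientation of the unit square, and so leads to the question whether a doubly stochastic measure can have such a structure in two orientations at once. Equivalently, which rotated Archimax models are again Archimax, and can the second functional parameter $A$ be used to model radially symmetric dependence? There is no obvious obstruction, since Archimax copulas can be dependent in both tails. To the best of our knowledge, these questions have not been answered before.

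Our main result, Theorem \ref{thm:main}, shows that the additional parameter produces no new solution of Frank's problem. If an Archimax copula agrees with the survival copula of an Archimax copula, even just on the triangle below the diagonal, then both are the same Frank copula. Here and below, $W$, $\Pi$ and $M$ count as Frank copulas. The result covers all convex generators and all Pickands dependence functions, and hence also the discrete and singular copulas studied in \citep{dietrich}.

For the reflection of a single coordinate the answer differs from the Archimedean one. Besides the Frank copulas there is exactly one further family, whose members concentrate their mass on two line segments (Theorem \ref{thm:single}). Combining the two results, we classify all Archimax copulas in dimension $d\geq 3$ which have an Archimax reflection, generators being $d$-monotone as usual (Theorem \ref{thm:multi}). We also show that the main result is stable under uniform limits (Theorem \ref{thm:closure}). For instance, no Gaussian copula with correlation in $(-1,1)\setminus\{0\}$ can be approximated by Archimax copulas.

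The main proof studies the homeomorphism $T$ of $\R$ which compares the two generators on a logarithmic scale. A maximum principle on the diagonal shows that the increments of $T$ cannot be periodic. Zooming in on an edge of the unit square then yields an exact functional equation for certain limit functions. If neither Pickands dependence function is constant, two adjacent edges together force $T$ to be affine, which is a contradiction. If exactly one is constant, they leave a one-parameter family of candidates, which is excluded on the diagonal. If both are constant, we invoke Frank's theorem, which is not reproved here. Some of the tools have classical models. The maximum principle is in the spirit of the Choquet--Deny theorem. Eq.~\eqref{eq:diff} resembles the equations met in the Matkowski--Sut\^o problem for means \citep{dp}, and the first half of the proof of Lemma \ref{lem:mixed} adapts a standard argument for de Haan's class $\Gamma$ \citep[Section 3.10]{bgt}.

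The paper is structured as follows. Section \ref{sec:not} fixes the notation and recalls the results we use. Section \ref{sec:eq} settles the case of non-strict generators and rewrites the problem in logarithmic coordinates. Section \ref{sec:main} contains the boundary analysis and the main theorem. Section \ref{sec:single} treats the reflection of one coordinate, and Section \ref{sec:cons} treats higher dimensions and uniform limits. Four auxiliary lemmas are proved in the Appendix.

\section{Notation and preliminaries}\label{sec:not}
\subsection{General notation}
We write $\I:=[0,1]$ and $x_+:=\max\{x,0\}$. The Fr\'echet--Hoeffding bounds are denoted by $W$ and $M$, and the independence copula by $\Pi$. If $(U_1,\dots,U_d)\sim C$ and $I\subseteq\{1,\dots,d\}$, then the \emph{reflection} $C^I$ is the copula obtained by replacing $U_i$ with $1-U_i$ for every $i\in I$. For $d=2$ we have
$$
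C^{\{1\}}(u,v)=v-C(1-u,v),\qquad \hat C(u,v):=C^{\{1,2\}}(u,v)=u+v-1+C(1-u,1-v),
$$
and $C^t(u,v):=C(v,u)$ is the transpose of $C$. One-sided derivatives are denoted by $D^+$ and $D^-$. For a function $T\colon\R\to\R$ and $w\in\R$ we define the shift
$$
T_w(b):=T(w+b)-T(w),\qquad b\in\R.
$$
The letter $c$ stands for constants whose value may change between occurrences.

\subsection{Archimax, Frank and wedge copulas}
A \emph{generator} is a continuous, convex, non-increasing function $\psi\colon[0,\infty)\to\I$ with $\psi(0)=1$ and $\psi(\infty)=0$. Its pseudo-inverse is $\varphi(u):=\inf\{z\in[0,\infty]\colon\psi(z)=u\}$, and $\psi$ is \emph{strict} if $\varphi(0)=\infty$. Instead of $A$ we work with the stable tail dependence function (stdf) $\ell(x,y):=(x+y)A(\frac{x}{x+y})$. Bivariate stdfs are exactly the convex, positively homogeneous functions on $[0,\infty)^2$ with
$$
\ell_M(x,y):=\max\{x,y\}\leq\ell(x,y)\leq x+y=:\ell_\Pi(x,y).
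$$
They are non-decreasing and $1$-Lipschitz in each variable. By convexity,
\begin{equation}\label{eq:stdf}
\ell=\ell_M\iff\ell(1,1)=1,\qquad\quad
\ell=\ell_\Pi\iff\ell(1,1)=2\iff\lim_{t\downarrow0}\frac{\ell(1,t)-1}{t}=1 .
\end{equation}
The family $\Cam$ consists of all copulas
$$
C_{\psi,\ell}(u,v):=\psi\big(\ell(\varphi(u),\varphi(v))\big),\qquad u,v\in(0,1).
$$
Replacing $\psi$ by $\psi(c\,\cdot)$ with $c>0$ does not change $C_{\psi,\ell}$. Choosing $\ell=\ell_\Pi$ gives the Archimedean copulas, $\psi(z)=e^{-z}$ gives the EVCs, and $\ell=\ell_M$ gives $M$.

For $\theta\in\R$ the Frank copula $F_\theta$ is the Archimedean copula with generator
$$
\psi_\theta(z):=-\frac1\theta\log\big(1-(1-e^{-\theta})e^{-z}\big)\quad(\theta\neq0),\qquad\psi_0(z):=e^{-z}.
$$
We set $F_{-\infty}:=W$ and $F_\infty:=M$, and call every $F_\theta$ with $\theta\in[-\infty,\infty]$ a \emph{Frank copula}. These copulas are pairwise distinct, belong to $\Cam$, and fulfill $\hat F_\theta=F_\theta$ and $F_\theta^{\{1\}}=F_{-\theta}$ \citep{genest,nelsen}.

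\begin{theorem}[\citet{frank}]\label{thm:frank}
If $C$ and $\hat C$ are bivariate Archimedean copulas, then $C$ is a Frank copula.
\end{theorem}

The following family will appear in Section \ref{sec:single}.

\begin{Ex}[Wedge copulas]\label{ex:wedge}
For $\kappa\in(0,1)$ let $\psi(z)=(1-z)_+$ and $\ell(x,y)=\max\{y,x+\kappa y\}$. The resulting Archimax copula is
$$
V_\kappa(u,v):=\big(\min\{v,\,u-\kappa(1-v)\}\big)_+ .
$$
Its support consists of the two segments joining $(\kappa,0)$ with $(0,1)$ and with $(1,1)$, so it is a reflected version of the tent copula in \citep[Example 3.3]{nelsen}. We call $V_\kappa$ a \emph{wedge copula}. Since $V_\kappa(u,v)$ is the median of $0$, $v$ and $u-\kappa(1-v)$, we have $V_\kappa^{\{1\}}=V_{1-\kappa}$.
\end{Ex}

The first assertion of the next lemma is known, see \citep{dt}. We include the short argument.

\begin{Lemma}\label{lem:gen}
Let $C=C_{\psi,\ell}\neq M$. Then the following assertions hold:
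\begin{itemize}
\item[$(i)$] If also $C=C_{\tpsi,\tl}$, then $\tphi=c\varphi^p$ for some $c,p>0$.
\item[$(ii)$] If $C=F_\theta$ with $\theta\in\R$, then $\ell=\ell_\Pi$ and $\psi=\psi_\theta(c\,\cdot)$ for some $c>0$.
\item[$(iii)$] There is at most one $\theta\in\R$ such that $C$ has a representation with generator $\psi_\theta$.
\item[$(iv)$] If $C$ is $W$ or a wedge copula, then $\psi$ is not differentiable on all of $(0,\infty)$.
\end{itemize}
\end{Lemma}
\begin{proof}
By \citep{cfg}, see also \citep[Theorem 5.1]{dietrich}, the Kendall distribution function of $C$ is $F_C^K(t)=t-(1-\tau)\varphi(t)D^-\psi(\varphi(t))$ for $t\in(0,1)$, where $\tau<1$ is Kendall's tau of the EVC with stdf $\ell$. Hence $(\log\varphi)'(t)=-(1-\tau)/(F^K_C(t)-t)$ almost everywhere, which proves $(i)$.

In $(ii)$ we get $\varphi_\theta=c\varphi^p$. Thus $\ell(x,y)=(x^p+y^p)^{1/p}$, which requires $p\geq1$. For $p>1$ the function $\psi(z)=\psi_\theta(cz^p)$ would have slope $0$ at $0$, which is impossible for a generator. In $(iii)$, a relation $\varphi_{\theta'}=c\varphi_\theta^p$ forces $p=1$, because both functions have a finite non-zero slope at $1$. Hence $F_{\theta'}=F_\theta$. In $(iv)$ we get $\psi(z)=(1-cz^p)_+$, which has a kink at $\varphi(0)$.
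\end{proof}

\section{Frank's equation for Archimax copulas}\label{sec:eq}
Throughout Sections \ref{sec:eq} and \ref{sec:main} we fix $C=C_{\psi,\ell}$ and $D=C_{\tpsi,\tl}$ and assume that $C$ and $\hat D$ agree below the diagonal, i.e., that
\begin{equation}\label{eq:frank}
v-C(u,v)=(1-u)-D(1-u,1-v)\qquad\text{for all }0\leq v\leq u\leq1 .
\end{equation}
Substituting $(1-v,1-u)$ for $(u,v)$ shows that the pair $(D^t,C^t)$ solves eq.~\eqref{eq:frank} as well. We refer to this as \emph{duality}. It exchanges $\psi$ with $\tpsi$ and, up to the order of the arguments, $\ell$ with $\tl$.

\subsection{Non-strict generators}
\begin{Lemma}\label{lem:nonstrict}
If $\ell=\ell_M$ or $\tl=\ell_M$, then $C=D=M$. If $\ell,\tl\neq\ell_M$ and one of the two generators is non-strict, then $C=D=W$.
\end{Lemma}
\begin{proof}
The first assertion follows from eq.~\eqref{eq:frank} with $u=v$, since $M$ is the only copula whose diagonal is the identity.

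For the second one we may assume by duality that $\varphi(0)<\infty$. The function $G:=1-\tpsi$ is concave with $G(0)=0$. Writing $x_u:=\tphi(1-u)$ we have $G(x_u)=u$, and eq.~\eqref{eq:frank} reads
$$
v-C(u,v)=G\big(\tl(x_u,x_v)\big)-G(x_u).
$$
Since $\ell(1,1)>1$, we have $C(u,u)=0$ for small $u$. Hence $G(\tl(1,1)x)=2G(x)$ for small $x>0$. By concavity this forces $\tl(1,1)=2$, and $G$ is linear near $0$, say with slope $c>0$. Thus $\tl=\ell_\Pi$ and
\begin{equation}\label{eq:nonstrict}
\lim_{v\downarrow0}\frac{v-C(u,v)}{v}=\frac{D^+G(x_u)}{c}>0\qquad\text{for every }u\in(0,1).
\end{equation}
Suppose that $\ell(\varphi(u),\varphi(0))=\varphi(0)$ for some $u\in(0,1)$. Then $\ell(t,1)=1$ for all $t\leq\varphi(u)/\varphi(0)$. For $u'\in(u,1)$ this gives $C(u',v)=v$ for small $v$, contradicting \eqref{eq:nonstrict}. So for every $u\in(0,1)$ we have $\ell(\varphi(u),\varphi(0))>\varphi(0)$, and therefore $C(u,v)=0$ for small $v$. Now \eqref{eq:nonstrict} yields $D^+G(x_u)=c$ for all $u\in(0,1)$. Consequently $\tpsi(x)=(1-cx)_+$ and $D=W$. In particular $\tpsi$ is non-strict, and duality gives $C=W$.
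\end{proof}

\subsection{Logarithmic coordinates}
From here up to and including Lemma \ref{lem:mixed} we assume that \emph{$\psi$ and $\tpsi$ are strict and $\ell,\tl\neq\ell_M$}. The functions
$$
\Psi(a):=\psi(e^{-a})\qquad\text{and}\qquad\Phi(z):=1-\tpsi(e^z)
$$
are increasing, locally bi-Lipschitz homeomorphisms from $\R$ onto $(0,1)$. We write $\Psi'$ and $\Phi'$ for their right-hand derivatives, which are positive and right-continuous, and define
$$
T:=\Phi^{-1}\circ\Psi,\qquad f:=\log\Psi',\qquad g:=\log(\Phi'\circ T),\qquad r:=D^+T=e^{f-g}.
$$
Convexity of the generators means that
\begin{equation}\label{eq:mono}
a\mapsto f(a)+a\ \text{ is non-decreasing}\qquad\text{and}\qquad a\mapsto g(a)-T(a)\ \text{ is non-increasing}.
\end{equation}
For the dual pair the corresponding functions are $\Psi^*(a)=1-\Phi(-a)$ and $\Phi^*(z)=1-\Psi(-z)$, so that
\begin{equation}\label{eq:dual}
T^*(-T(a))=-a\qquad\text{and}\qquad g^*(-T(a))=f(a-).
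\end{equation}
For $w\geq0$ put
$$
P(w):=\log\ell(e^{-w},1),\qquad Q(w):=\log\tl(1,e^{-w}).
$$
Both functions are continuous and non-increasing with values in $[0,\log(1+e^{-w})]$. The numbers $p_0:=P(0)$ and $q_0:=Q(0)$ are positive. With $u=\Psi(a)$ and $v=\Psi(b)$, eq.~\eqref{eq:frank} becomes
\begin{equation}\label{eq:E}
\Psi(b)-\Psi\big(b-P(a-b)\big)=\Phi\big(T(a)+Q(T(a)-T(b))\big)-\Phi(T(a))\qquad\text{for all }a\geq b .
\end{equation}
On the diagonal $a=b$ this is the mean value property
\begin{equation}\label{eq:diag}
\Psi(a-p_0)+\Phi(T(a)+q_0)=2\Psi(a).
\end{equation}

\begin{Lemma}\label{lem:aper}
There is no $w>0$ for which $T(\cdot+w)-T$ is constant. In particular, $T$ is not affine. Moreover, $P$ and $Q$ are positive on $[0,\infty)$.
\end{Lemma}
\begin{proof}
Suppose that such a $w$ exists. Then $s(a):=T^{-1}(T(a)+q_0)>a$ fulfills $s(a+w)=s(a)+w$. By eq.~\eqref{eq:diag}, the identity
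\begin{equation}\label{eq:harm}
y(a-p_0)+y(s(a))=2y(a),\qquad a\in\R,
\end{equation}
holds for $y=\Psi$, and hence for all translates $\Psi(\cdot+nw)$ with $n\in\mathbb Z$. It therefore also holds for
$$
\Theta(a):=\sum_{n\in\mathbb Z}\big(\Psi(a+nw)-\Psi(nw)\big).
$$
For $m\in\mathbb N$ and $|a|\leq mw$, the terms of this series are dominated by $\Psi((n+m)w)-\Psi((n-m)w)$, and these numbers add up to $2m$. So $\Theta$ is continuous and non-decreasing, and $\Theta(mw)=m$.

Let $\varepsilon>0$. The function $y:=\Psi-\varepsilon\Theta$ tends to $-\infty$ at $+\infty$, so it has a smallest maximizer $a_0$ on $[-p_0,\infty)$. If $a_0\geq0$, then \eqref{eq:harm} would make $a_0-p_0$ a maximizer too. Hence $a_0<0$, and
$$
\Psi(1)-\varepsilon\Theta(1)\leq\Psi(0)-\varepsilon\Theta(-p_0).
$$
Letting $\varepsilon\downarrow0$ gives $\Psi(1)\leq\Psi(0)$, a contradiction.

By eq.~\eqref{eq:E}, $P(a-b)=0$ is equivalent to $Q(T(a)-T(b))=0$. So if one of $P$, $Q$ has a zero, then both have. Their smallest zeros $w,z>0$ then fulfill $T(b+w)-T(b)=z$ for all $b$, which has just been excluded.
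\end{proof}

We may thus define the continuous, non-decreasing functions $h:=-\log P$ and $k:=-\log Q$. Taking logarithms in eq.~\eqref{eq:E} yields
\begin{equation}\label{eq:log}
k(T(a)-T(b))-h(a-b)=\bar g(a,b)-\bar f(a,b)\qquad\text{for all }a\geq b,
\end{equation}
where
$$
\bar f(a,b):=\log\int_0^1\Psi'\big(b-tP(a-b)\big)\,\mathrm dt,\qquad
\bar g(a,b):=\log\int_0^1\Phi'\big(T(a)+tQ(T(a)-T(b))\big)\,\mathrm dt .
$$
By right-continuity of $\Phi'$ we have $\bar g(a,b)\to g(a)$ as $b\to-\infty$, for every $a\in\R$. The next lemma provides the compactness needed for the remaining terms.

\begin{Lemma}\label{lem:bound}
If $\tl\neq\ell_\Pi$, then $T$ is Lipschitz continuous and
\begin{equation}\label{eq:fbound}
|f(a)-f(b)|\leq c\,(1+|a-b|)\qquad\text{for all }a,b\in\R .
\end{equation}
If $\ell\neq\ell_\Pi$, then $T^{-1}$ is Lipschitz continuous.
\end{Lemma}
\begin{proof}
Differentiating eq.~\eqref{eq:diag} from the right gives
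$$
\frac{\Psi'(a-p_0)}{\Psi'(a)}+\frac{\Phi'(T(a)+q_0)}{\Phi'(T(a))}=2 .
$$
By \eqref{eq:mono} the second quotient is at most $e^{q_0}=\tl(1,1)$. If $\tl\neq\ell_\Pi$, the first one is therefore at least $2-\tl(1,1)>0$. So the non-decreasing function $f(a)+a$ has bounded increments over steps of length $p_0$, and \eqref{eq:fbound} follows. Using \eqref{eq:fbound}, \eqref{eq:diag} and \eqref{eq:mono} in this order, we get
$$
\Psi'(a)\leq c\big(\Psi(a)-\Psi(a-p_0)\big)=c\big(\Phi(T(a)+q_0)-\Phi(T(a))\big)\leq c\,(e^{q_0}-1)\,\Phi'(T(a)).
$$
Hence $r$ is bounded. The last assertion follows by duality and \eqref{eq:dual}.
\end{proof}

\section{Boundary behavior and survival copulas of Archimax copulas}\label{sec:main}
\subsection{A limit equation}
Assume that $\tl\neq\ell_\Pi$. We let $v$ tend to $0$ while $u$ stays fixed. Given a sequence $b_n\to-\infty$, define
\begin{align*}
S_n&:=T_{b_n}, & h_n(s)&:=h(s-b_n)-h(-b_n),\\
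f_n(b)&:=f(b_n+b)-f(b_n), & k_n(z)&:=k(z-T(b_n))-k(-T(b_n)).
\end{align*}
The domains of $h_n$ and $k_n$ are half-lines which exhaust $\R$, and all statements about these functions refer to sufficiently large $n$. Evaluating eq.~\eqref{eq:log} at $(a,b_n+b)$ gives
\begin{equation}\label{eq:n}
k_n(T(a)-S_n(b))-h_n(a-b)=c_n+e_n(a,b),
\end{equation}
where $c_n$ does not depend on $(a,b)$ and
$$
e_n(a,b):=\bar g(a,b_n+b)-\bar f(a,b_n+b)+f(b_n).
$$
By \eqref{eq:fbound}, the sequence $(e_n(a,b))_n$ is bounded for every fixed $(a,b)\in\R^2$. Since $T$ is Lipschitz continuous, $(S_n)$ always has a locally uniformly convergent subsequence.

\begin{Lemma}\label{lem:limit}
Let $\tl\neq\ell_\Pi$ and let $S_n\to S$ locally uniformly. Suppose that $(h_n)$ or $(k_n)$ is pointwise bounded. Then, along a subsequence, $f_n\to f_\infty$ pointwise and $h_n\to H$, $k_n\to K$ locally uniformly, and the following assertions hold:
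\begin{itemize}
\item[$(i)$] $H$ and $K$ are locally Lipschitz continuous and differentiable outside a countable set. The functions $H(s)-s$ and $K(z)-z$ are non-decreasing.
\item[$(ii)$] There is a continuous function $j$ such that $j-f_\infty$ is constant outside a countable set and
\begin{equation}\label{eq:star}
K(T(a)-S(b))-H(a-b)=g(a)-j(b)\qquad\text{for all }a,b\in\R .
\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
Eq.~\eqref{eq:n} with $b=0$ shows that $k_n(T(a))-h_n(a)-c_n$ is bounded in $n$ for every $a$. Recall that $h_n(0)=k_n(0)=0$. Choosing $a=T^{-1}(0)$ if $(h_n)$ is pointwise bounded, and $a=0$ if $(k_n)$ is, we see that $(c_n)$ is bounded. Hence both $(h_n)$ and $(k_n)$ are pointwise bounded, and Lemma \ref{lem:Acomp} provides $H$ and $K$ as in $(i)$.

By \eqref{eq:mono}, \eqref{eq:fbound} and Helly's theorem we may also assume that $c_n\to c_\infty$ and $f_n\to f_\infty$, where $f_\infty(b)+b$ is non-decreasing. Let $b$ be a point of continuity of $f_\infty$ and let $\delta>0$. On $[b-\delta,b]$ we have $f_n(b-\delta)-\delta\leq f_n\leq f_n(b)+\delta$. Since $P(a-b_n-b)\to0$ and $\delta$ is arbitrary, it follows that $e_n(a,b)\to g(a)-f_\infty(b)$ for every $a$. Thus, for these $b$, the left-hand side of \eqref{eq:star} equals $g(a)-f_\infty(b)+c_\infty$. Set $j(b):=g(0)-K(T(0)-S(b))+H(-b)$ for all $b\in\R$. Then $j=f_\infty-c_\infty$ and \eqref{eq:star} hold for all $b$ outside a countable set, and \eqref{eq:star} extends to all $b$ by continuity.
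\end{proof}

\subsection{The case that neither stdf is additive}
\begin{Lemma}\label{lem:affine}
If $\ell\neq\ell_\Pi$ and $\tl\neq\ell_\Pi$, then there are $p,q,c\in\R$ such that $g(a)=qT(a)-pa+c$ for all $a\in\R$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:bound}, $T$ is bi-Lipschitz. By Lemmas \ref{lem:aper} and \ref{lem:Aorbit} we can choose $b_n\to-\infty$ such that $S_n\to S$ locally uniformly and
\begin{equation}\label{eq:nonres}
S\neq T_w\qquad\text{for every }w\in\R .
\end{equation}
The limit $S$ is an increasing bi-Lipschitz homeomorphism of $\R$ with $S(0)=0$.

\emph{Step 1: $(k_n)$ is pointwise bounded.} Fix $z_0\in\R$ and put $\omega(a):=a-S^{-1}(T(a)-z_0)$. If $\omega$ were equal to a constant $w$, then $S=T(\cdot+w)-z_0=T_w$, contradicting \eqref{eq:nonres}. So there are $a_1,a_2,w$ with $\omega(a_1)<w<\omega(a_2)$, which means that
$$
T(a_2)-S(a_2-w)<z_0<T(a_1)-S(a_1-w).
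$$
Subtract eq.~\eqref{eq:n} at $(a_2,a_2-w)$ from the same equation at $(a_1,a_1-w)$. The terms $h_n(w)$ and $c_n$ cancel, so
$$
k_n\big(T(a_1)-S_n(a_1-w)\big)-k_n\big(T(a_2)-S_n(a_2-w)\big)
$$
is bounded in $n$. As $k_n$ is monotone, its oscillation on a fixed neighborhood of $z_0$ is bounded in $n$. Since $z_0$ was arbitrary and $k_n(0)=0$, the claim follows by covering compact intervals.

Hence Lemma \ref{lem:limit} applies, and we pass to the subsequence it provides. Call $(a,b)$ \emph{regular} if $K$ is differentiable at $T(a)-S(b)$ and $H$ is differentiable at $a-b$. Every horizontal and every vertical line contains at most countably many points which are not regular.

\emph{Step 2: $K$ is affine or $S$ is linear.} The function $\log r=f-g$ is bounded. Together with \eqref{eq:mono} and \eqref{eq:fbound}, this shows that the functions $\log r(b_n+\cdot)$ have uniformly bounded variation on every compact interval. By Helly's theorem we may assume that $r(b_n+\cdot)$ converges pointwise to a function $\rho$ of locally bounded variation. Then $S(b)=\int_0^b\rho(t)\,\mathrm dt$ and $D^\pm S(b)=\rho(b\pm)$.

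Suppose that $D^+S(b)\neq D^-S(b)$ for some $b$. For regular $(a,b)$, the one-sided derivatives of \eqref{eq:star} with respect to $b$ give
$$
K'(T(a)-S(b))\,\big(D^+S(b)-D^-S(b)\big)=D^+j(b)-D^-j(b).
$$
Varying $a$, we find that $K'$ is constant outside a countable set, so $K$ is affine. The same argument, with the roles of $a$ and $b$ exchanged, applies if $T$ has a kink.

We may therefore assume that $T$ and $S$ are continuously differentiable, that $S'=\rho$ outside a countable set, and that $S'$ is not constant. Since every horizontal and every vertical line contains regular points, \eqref{eq:star} shows that $g$ and $j$ are differentiable everywhere. Adding the two partial derivatives of \eqref{eq:star} eliminates $H'$ and gives
\begin{equation}\label{eq:diff}
K'(T(a)-S(b))\,\big(r(a)-S'(b)\big)=g'(a)-j'(b)\qquad\text{for all regular }(a,b).
\end{equation}
Choose $y_-,y_+$ with $\inf S'<y_-<y_+<\sup S'$. Since $r(b_n+b)\to S'(b)$ for a dense set of $b$, the function $r$ takes values below $y_-$ and values above $y_+$ arbitrarily far to the left. Hence there is a point $a_0$ with $r(a_0)>y_+$ such that $r$ takes values below $y_-$ on both sides of $a_0$. For $y\in(y_-,y_+)$ set
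$$
a_y:=\max\{a<a_0\colon r(a)=y\},\qquad a_y':=\min\{a>a_0\colon r(a)=y\},\qquad\delta_y:=T(a_y')-T(a_y).
$$
By the intermediate value theorem, $y\mapsto\delta_y$ is strictly decreasing. Subtracting eq.~\eqref{eq:diff} for $a_y$ from the same equation for $a_y'$ yields
$$
\big[K'(T(a_y')-S(b))-K'(T(a_y)-S(b))\big]\,\big(y-S'(b)\big)=g'(a_y')-g'(a_y)
$$
for all but countably many $b$. Let $b$ tend to a point at which $S'=y$. As $K'$ is locally bounded, the constant on the right-hand side must be $0$. For all but countably many $y$ the set $\{S'=y\}$ is a null set. For these $y$ we conclude that $K'(\cdot+\delta_y)=K'$ almost everywhere, so $K(\cdot+\delta_y)-K$ is constant. By Lemma \ref{lem:Aaff}, $K$ is affine.

\emph{Step 3: the conclusion if $K$ is affine.} Let $q$ be the slope of $K$. By \eqref{eq:star},
$$
H(a-b)-H(-b)=q\,(T(a)-T(0))-(g(a)-g(0)),
$$
which does not depend on $b$. So $H$ is affine by Lemma \ref{lem:Aaff}, and the assertion holds with $p$ being its slope.

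\emph{Step 4: the conclusion if $S(b)=\rho_0b$ for a constant $\rho_0>0$.} By \eqref{eq:nonres} there is some $s$ with $\delta:=T(s)-T(0)-\rho_0s\neq0$. Comparing \eqref{eq:star} at $(s,b+s)$ and at $(0,b)$ gives
$$
K(T(0)-\rho_0b+\delta)-K(T(0)-\rho_0b)=g(s)-g(0)-j(b+s)+j(b).
$$
The function $j$ inherits the bound \eqref{eq:fbound} from $f$, so the right-hand side is bounded in $b$. Being monotone, $K$ therefore fulfills $|K(z)-K(z')|\leq c(1+|z-z'|)$. By \eqref{eq:star} with $a=0$, so does $H$. Hence there are $t_m\to\infty$ and $p,q\in\R$ with $H(t_m)/t_m\to p$ and $K(\rho_0t_m)/(\rho_0t_m)\to q$. Averaging the identity
$$
g(a)-g(0)=\big[K(T(a)+\rho_0t)-K(T(0)+\rho_0t)\big]-\big[H(a+t)-H(t)\big]
$$
over $t\in[0,t_m]$, we obtain
$$
g(a)-g(0)=\int_{T(0)}^{T(a)}\frac{K(z+\rho_0t_m)-K(z)}{\rho_0t_m}\,\mathrm dz-\int_0^a\frac{H(x+t_m)-H(x)}{t_m}\,\mathrm dx .
$$
As $m\to\infty$, the right-hand side tends to $q(T(a)-T(0))-pa$.
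\end{proof}

\begin{Lemma}\label{lem:both}
At least one of $\ell$ and $\tl$ equals $\ell_\Pi$.
\end{Lemma}
\begin{proof}
Otherwise Lemma \ref{lem:affine} applies to $(C,D)$ and to the dual pair. In view of \eqref{eq:dual}, both $g(a)$ and $f(a-)$ are then linear combinations of $T(a)$, $a$ and $1$. In particular $f$ and $g$ are continuous, $T$ is continuously differentiable, and
$$
y(a):=\log T'(a)=f(a)-g(a)=\alpha T(a)+\beta a+c
$$
for some $\alpha,\beta,c\in\R$. Thus $y$ solves $y'=\alpha e^y+\beta$ on $\R$, and $y$ is bounded by Lemma \ref{lem:bound}. A bounded, non-constant solution of this equation would be strictly monotone and would converge to two different equilibria at $\pm\infty$. There is, however, at most one equilibrium unless $\alpha=\beta=0$. So $y$ is constant and $T$ is affine, contradicting Lemma \ref{lem:aper}.
\end{proof}

\subsection{The case that exactly one stdf is additive}
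In this case one edge of the unit square forces regular variation, and the adjacent edge then determines the generator up to one parameter.

\begin{Lemma}\label{lem:rv}
Let $\ell=\ell_\Pi$ and $\tl\neq\ell_\Pi$. Then there are $q\geq1$ and $c\in\R$ such that $g(a)=qT(a)-a+c$ for all $a$. Moreover, $Q(z+s)/Q(z)\to e^{-qs}$ as $z\to\infty$, locally uniformly in $s\in\R$.
\end{Lemma}
\begin{proof}
Here $P(w)=\log(1+e^{-w})$, so $h_n(s)\to s$ for every sequence $b_n\to-\infty$. By Lemma \ref{lem:limit}, every such sequence has a subsequence whose limit functions fulfill
\begin{equation}\label{eq:star2}
K(T(a)-S(b))=\big(a+g(a)\big)-\big(b+j(b)\big)\qquad\text{for all }a,b\in\R .
\end{equation}
By \eqref{eq:mono} we have $\Psi'(b)\leq e\,(\Psi(b+1)-\Psi(b))$, so $f(b)\to-\infty$ as $b\to-\infty$. We can thus choose $b_n\to-\infty$ with $f(b_n-1)\leq f(b_n)$. For this choice, $b+f_\infty(b)$ is at most $-1$ for $b\leq-1$ and at least $0$ for $b\geq0$. Hence $b+j(b)$ is not constant, and by \eqref{eq:star2} neither is the continuous function $S$. Eq.~\eqref{eq:star2} also shows that $K(\cdot-S(b))-K$ is constant for every $b$. By Lemma \ref{lem:Aaff}, $K$ is affine, and its slope $q$ is at least $1$ by Lemma \ref{lem:limit}$(i)$. Setting $b=0$ in \eqref{eq:star2} proves the formula for $g$.

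Now let $b_n\to-\infty$ be arbitrary. Inserting the formula for $g$ into \eqref{eq:star2} with $b=0$, and using $K(0)=0$, gives $K(z)=qz$. So every sequence $z_n\to\infty$ has a subsequence along which $k(z_n+s)-k(z_n)\to qs$ locally uniformly. This proves the second assertion.
\end{proof}

\begin{Lemma}\label{lem:mixed}
If one of $\ell$ and $\tl$ equals $\ell_\Pi$, then so does the other.
\end{Lemma}
\begin{proof}
By duality it suffices to exclude that $\ell=\ell_\Pi\neq\tl$. Assume this, let $q$ be as in Lemma \ref{lem:rv}, and define $\xi$ by $\xi(e^{qT(a)}):=e^{-a}$. Then $\xi$ is a decreasing, locally Lipschitz bijection of $(0,\infty)$. The formula for $g$ says that, for some $c_1>0$,
\begin{equation}\label{eq:xi}
\psi(\xi(s))=\Phi(q^{-1}\log s)\qquad\text{has derivative}\qquad c_1\xi(s).
\end{equation}
For $t\geq1$ put $\varepsilon(t):=t\big(e^{qQ(q^{-1}\log t)}-1\big)>0$. As $t\to\infty$ we have $\varepsilon(t)/t\to0$. By Lemma \ref{lem:rv} we also have $\varepsilon(xt)/\varepsilon(t)\to1$, locally uniformly in $x>0$. With $t=e^{qT(a)}$ and $s=e^{qT(b)}$, eq.~\eqref{eq:E} takes the form
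\begin{equation}\label{eq:Gamma}
\frac{\psi(\xi(s))-\psi(\xi(s)+\xi(t))}{c_1\xi(t)}=\Gamma_t\left(s\,\frac{\varepsilon(t/s)}{\varepsilon(t)}\right),\qquad\text{where}\quad
\Gamma_t(s):=\frac1{\xi(t)}\int_t^{t+s\varepsilon(t)}\xi(x)\,\mathrm dx,
\end{equation}
for all $t\geq\max\{s,1\}$. The function $\Gamma_t$ is increasing and concave with $\Gamma_t(0)=0$, so $\Gamma_t(s')/\Gamma_t(s)$ lies between $1$ and $s'/s$. Letting $t\to\infty$ in \eqref{eq:Gamma} therefore shows that
$$
\Gamma_t(s_t)\longrightarrow\Gamma(s):=-\frac{D^+\psi(\xi(s))}{c_1}\qquad\text{whenever }s_t\to s>0 .
$$
The limit $\Gamma$ is positive and non-decreasing, and $\Gamma(0+)=0$. For $s,s'>0$ and $t':=t+s\varepsilon(t)$ we have
$$
\Gamma_t(s+s')-\Gamma_t(s)=\frac{\xi(t')}{\xi(t)}\,\Gamma_{t'}\left(s'\,\frac{\varepsilon(t)}{\varepsilon(t')}\right).
$$
Since $t'/t\to1$, the last factor tends to $\Gamma(s')$. Consequently $\xi(t')/\xi(t)$ converges to some $\chi(s)\in\I$, and $\Gamma(s+s')=\Gamma(s)+\chi(s)\Gamma(s')$. By Lemma \ref{lem:Agoldie}, either $\Gamma(s)=\alpha s$ or $\Gamma(s)=(1-e^{-\alpha s})/\beta$, with $\alpha,\beta>0$.

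By \eqref{eq:xi} and the chain rule, $\xi'/\xi=-1/\Gamma$ almost everywhere. If $\Gamma$ is linear, then $\xi$ is a multiple of a power function and $T$ is affine, which contradicts Lemma \ref{lem:aper}. In the other case, integration yields
$$
\alpha s=\log\big(1+(c_2\xi(s))^{-\nu}\big)
$$
with $\nu:=\alpha/\beta$ and some $c_2>0$. By the definition of $\Gamma$, the function $-D^+\psi(z)$ is then proportional to $1/(1+(c_2z)^\nu)$. In other words, $1-\psi(z)$ is proportional to $J(c_2z)$, where
$$
J(x):=\int_0^x\frac{\mathrm dt}{1+t^\nu}=x-\frac{x^{\nu+1}}{\nu+1}+o(x^{\nu+1})\qquad(x\downarrow0).
$$
Since $\psi$ is bounded, we must have $\nu>1$.

It remains to test these candidates on the diagonal. Put $m:=e^{qq_0}$, $x:=c_2\xi(s)$ and $x':=c_2\xi(ms)$. Eq.~\eqref{eq:diag} states that $\psi(2\xi(s))+\psi(\xi(ms))=2\psi(\xi(s))$. Together with the formula for $\alpha s$ this gives
$$
J(x')=2J(x)-J(2x)\qquad\text{and}\qquad\log\big(1+(x')^{-\nu}\big)=m\log\big(1+x^{-\nu}\big).
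$$
Let $s\to\infty$, so that $x,x'\to0$. The two identities yield, respectively,
$$
\log x'=(\nu+1)\log x+\log\frac{2^{\nu+1}-2}{\nu+1}+o(1)\qquad\text{and}\qquad\log x'=m\log x+o(1).
$$
Hence $m=\nu+1$ and $2^{\nu+1}=\nu+3$. But $2^{\nu+1}>\nu+3$ for every $\nu>1$, a contradiction.
\end{proof}

\subsection{Frank's theorem for Archimax copulas}
We now drop the standing assumptions and combine the preceding lemmas.

\begin{theorem}\label{thm:main}
Let $C,D\in\Cam$ and suppose that $C(u,v)=\hat D(u,v)$ for all $0\leq v\leq u\leq1$. Then $C=D=F_\theta$ for some $\theta\in[-\infty,\infty]$. In particular, for $C\in\Cam$ the following assertions are equivalent:
\begin{itemize}
\item[$(i)$] $\hat C\in\Cam$;
\item[$(ii)$] $C$ is radially symmetric;
\item[$(iii)$] $C$ is a Frank copula.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:nonstrict} we may assume that both generators are strict and that $\ell,\tl\neq\ell_M$. Lemmas \ref{lem:both} and \ref{lem:mixed} then give $\ell=\tl=\ell_\Pi$. So $C$ and $D$ are Archimedean, hence exchangeable, and $C=\hat D$ holds on all of $\I^2$. Theorem \ref{thm:frank} shows that $C$ is a Frank copula, and $D=\hat C=C$. Choosing $D=\hat C$ proves that $(i)$ implies $(iii)$. The implications from $(iii)$ to $(ii)$ and from $(ii)$ to $(i)$ are clear.
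\end{proof}

\section{Reflecting a single coordinate}\label{sec:single}
Throughout this section let $C=C_{\psi,\ell}$ and $D=C_{\tpsi,\tl}$ fulfill $D=C^{\{1\}}$, i.e.,
\begin{equation}\label{eq:single}
C(u,v)+D(1-u,v)=v\qquad\text{for all }u,v\in\I .
\end{equation}
This relation is symmetric in $C$ and $D$. For $u\in(0,1)$ put $\sigma(u):=-D^+\psi(\varphi(u))$, which defines a positive, non-decreasing function. Furthermore, let
$$
\sigma_0:=\sigma(0+),\qquad\sigma_1:=\sigma(1-)\in(0,\infty],\qquad\kappa:=\lim_{t\downarrow0}\frac{\ell(1,t)-1}{t}\in\I,
$$
and define $\ts,\ts_0,\ts_1,\tk$ analogously for $D$. If $\sigma_1<\infty$, then $1-\psi(z)\sim\sigma_1z$ as $z\downarrow0$. If $\sigma_0>0$, then $\psi$ is non-strict and $\psi(\varphi(0)-z)=\sigma_0z_++o(z)$ as $z\to0$.

\begin{Lemma}\label{lem:corner}
Suppose that $C,D\neq M$. Then $\sigma_1,\ts_1<\infty$ and $\kappa+\tk\,\ts_0/\ts_1=1$. If moreover $\kappa<1$, then $\kappa>0$, $\ts_0>0$ and $\ell(x,y)=\max\{y,x+\kappa y\}$.
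\end{Lemma}
\begin{proof}
For $u\in(0,1)$ we have $(u-C(u,v))/(1-v)\to\kappa\sigma(u)/\sigma_1$ as $v\uparrow1$, and similarly for $D$. Hence eq.~\eqref{eq:single} gives
$$
\kappa\,\frac{\sigma(u)}{\sigma_1}+\tk\,\frac{\ts(1-u)}{\ts_1}=1\qquad\text{for all }u\in(0,1).
$$
If $\sigma_1=\infty$, then $\tk=1$ and $\ts$ is constant. By \eqref{eq:stdf} this means $D=W$, and so $C=M$, which is excluded. Thus $\sigma_1<\infty$, and $\ts_1<\infty$ by symmetry. Letting $u\uparrow1$ proves the asserted identity.

Let $\kappa<1$. Then $\ts_0>0$. For $x,y>0$ and $\varepsilon\downarrow0$ we have
$$
\tl\big(\tphi(\varepsilon x),\tphi(1-\varepsilon y)\big)=\tphi(0)-\frac{\varepsilon x}{\ts_0}+\tk\,\frac{\varepsilon y}{\ts_1}+o(\varepsilon),
$$
and therefore $D(\varepsilon x,1-\varepsilon y)=\varepsilon\,(x-(1-\kappa)y)_++o(\varepsilon)$. On the other hand, $1-C(1-\varepsilon x,1-\varepsilon y)=\varepsilon\,\ell(x,y)+o(\varepsilon)$. Eq.~\eqref{eq:single} now yields
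$$
\ell(x,y)=y+(x-(1-\kappa)y)_+=\max\{y,x+\kappa y\}.
$$
Finally, $\kappa>0$ because $C\neq M$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $C\in\Cam$. Then $C^{\{1\}}\in\Cam$ if, and only if $C$ is a Frank copula or a wedge copula. Likewise, $C^{\{2\}}\in\Cam$ if, and only if $C$ is a Frank copula or the transpose of a wedge copula.
\end{theorem}
\begin{proof}
The second assertion follows from the first one by transposition. Sufficiency holds because $F_\theta^{\{1\}}=F_{-\theta}$ and $V_\kappa^{\{1\}}=V_{1-\kappa}$. These identities also show that, in proving necessity, we may exchange $C$ and $D=C^{\{1\}}$. We may further assume that $C,D\neq M$. Three cases remain.

$(a)$ Let $\kappa=\tk=1$. By \eqref{eq:stdf}, $C$ and $D$ are Archimedean and hence exchangeable. If $(U_1,U_2)\sim C$, then $(1-U_1,U_2)$ and $(U_2,1-U_1)$ have the same distribution. Reflecting the second coordinate of both vectors gives $\hat C=C^t=C$. So $C$ is a Frank copula by Theorem \ref{thm:frank}.

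$(b)$ Let $\kappa<1$ and $\tk<1$. Lemma \ref{lem:corner}, applied to both copulas, gives $\kappa,\tk\in(0,1)$, $\sigma_0,\ts_0>0$, and the form of $\ell$ and $\tl$. With $u_0:=\psi((1-\kappa)\varphi(0))$ it follows that
$$
\lim_{v\downarrow0}\frac{C(u,v)}{v}=\begin{cases}0,&\text{if }u<u_0,\\ \kappa,&\text{if }u=u_0,\\ 1,&\text{if }u>u_0.\end{cases}
$$
The corresponding limit for $D$ only takes the values $0$, $\tk$ and $1$. Eq.~\eqref{eq:single} at $u=u_0$ therefore forces $\kappa+\tk=1$. By Lemma \ref{lem:corner} we also have $\tk+\kappa\sigma_0/\sigma_1=1$. Hence $\sigma_0=\sigma_1$, so $\psi$ is affine on $[0,\varphi(0)]$ and $C=V_\kappa$.

$(c)$ Let $\kappa<1=\tk$. Then $\tl=\ell_\Pi$, and Lemma \ref{lem:corner} gives $\ts_0/\ts_1=1-\kappa\in(0,1)$. By eq.~\eqref{eq:single},
$$
C(u,v)=\tpsi\big(\tphi(v)\big)-\tpsi\big(\tphi(v)+\tphi(1-u)\big).
$$
Let $0<u\leq v\to0$. Then $\tphi(1-u)\sim u/\ts_1$ and $\tphi(0)-\tphi(v)\sim v/\ts_0$. So both arguments of $\tpsi$ eventually lie below $\tphi(0)$ and tend to this point, and $C(u,v)/u\to1-\kappa$. In particular $C(u,u)>0$ for small $u>0$, so $\psi$ is strict. Now choose $u=\psi(z)$ and $v=\psi(yz)$ with fixed $y\in(0,1]$. Then $C(u,v)=\psi((1+\kappa y)z)$, and therefore
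$$
\lim_{z\to\infty}\frac{\psi(tz)}{\psi(z)}=1-\kappa\qquad\text{for every }t\in(1,1+\kappa].
$$
Comparing $t=\sqrt{1+\kappa}$ with $t=1+\kappa$ gives $(1-\kappa)^2=1-\kappa$. So this case does not occur.
\end{proof}

\section{Higher dimensions and uniform limits}\label{sec:cons}
\subsection{Reflections of multivariate Archimax copulas}
Let $d\geq3$. Following \citep{charp}, a $d$-dimensional Archimax copula is a copula of the form $\psi(\ell(\varphi(u_1),\dots,\varphi(u_d)))$. Here $\psi$ is a $d$-monotone generator in the sense of \citep{mn}, and $\ell(x)=\mathbb E(\max_ix_iZ_i)$ for non-negative random variables $Z_1,\dots,Z_d$ with mean $1$. We only use that a $d$-monotone generator is differentiable on $(0,\infty)$. Every bivariate margin is an Archimax copula with generator $\psi$. The stdf of the $(i,j)$-margin equals $\ell_\Pi$ exactly if $Z_iZ_j=0$ almost surely, and it equals $\ell_M$ exactly if $Z_i=Z_j$ almost surely.

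\begin{theorem}\label{thm:multi}
Let $d\geq3$, let $C$ be a $d$-dimensional Archimax copula, $(U_1,\dots,U_d)\sim C$ and $\emptyset\neq I\subseteq\{1,\dots,d\}$. Then $C^I$ is a $d$-dimensional Archimax copula if, and only if one of the following conditions holds:
\begin{itemize}
\item[$(i)$] $C$ is an EVC, $(U_i)_{i\in I}$ is independent of $(U_j)_{j\notin I}$, and the variables $U_i$ with $i\in I$ are independent once almost sure repetitions are deleted.
\item[$(ii)$] $C(u)=F_\theta(\min_{i\in J_1}u_i,\min_{j\in J_2}u_j)$ for some $\theta\in\R\setminus\{0\}$ and some partition of $\{1,\dots,d\}$ into non-empty sets $J_1$ and $J_2$. In addition, either $I=\{1,\dots,d\}$, or $I\in\{J_1,J_2\}$ and $\psi_{-\theta}$ is $d$-monotone.
\end{itemize}
In particular, if no bivariate margin of $C$ equals $M$, then $C$ is radially symmetric only if it is the independence copula.
\end{theorem}
\begin{proof}
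In case $(i)$, and in case $(ii)$ with $I=\{1,\dots,d\}$, we have $C^I=C$. In the remaining case $C^I$ arises from $C$ by replacing $\theta$ with $-\theta$, so it has generator $\psi_{-\theta}$ and stdf $\max_{i\in J_1}x_i+\max_{j\in J_2}x_j$. This proves sufficiency.

Conversely, let $C$ and $C^I$ be Archimax with generators $\psi$ and $\tpsi$, and let $J$ be the complement of $I$. By Lemma \ref{lem:gen}$(iv)$, no bivariate margin of $C$ or $C^I$ is $W$ or a wedge copula. Let $i\in I$ and $j\neq i$. Theorems \ref{thm:main} and \ref{thm:single} then show that $(U_i,U_j)\sim F_\theta$ for some $\theta\in(-\infty,\infty]$. Since $M^{\{1\}}=W$, the value $\theta=\infty$ requires $j\in I$. If it occurs for all such pairs, then $J=\emptyset$, all coordinates coincide, and $(i)$ holds.

Otherwise, Lemma \ref{lem:gen}$(ii)$ shows that all finite parameters have the same value $\theta$, that the corresponding pairs have stdf $\ell_\Pi$, and that we may take $\psi=\psi_\theta$. Split $I$ into the classes $I_1,\dots,I_n$ of almost surely equal coordinates. By the above description in terms of the $Z_i$,
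\begin{equation}\label{eq:split}
\ell(x)=\sum_{m=1}^n\max_{i\in I_m}x_i+\mathbb E\Big(\max_{j\in J}x_jZ_j\Big),
\end{equation}
where the last term is absent if $J=\emptyset$. For $\theta=0$ this is $(i)$, so let $\theta\neq0$.

Suppose that $J\neq\emptyset$. Then $F_{-\theta}$ is a margin of $C^I$, so we may take $\tpsi=\psi_{-\theta}$, and this generator is $d$-monotone. A pair of indices within $I$, or within $J$, has the same margin under $C$ as under $C^I$. This margin has both $\psi_\theta$ and $\psi_{-\theta}$ as generators, so it equals $M$ by Lemma \ref{lem:gen}$(iii)$. Thus $(ii)$ holds.

Suppose that $J=\emptyset$. Then $n\geq2$, and for $n=2$ we obtain $(ii)$. If $n\geq3$, pick indices from three different classes. By \eqref{eq:split}, applied to $C$ and to $C^I$, the corresponding margins of both copulas are equal to the trivariate Archimedean copula with generator $\psi_\theta$. This copula would therefore be radially symmetric, which is well known to be false. Indeed, its density is continuous on $(0,1)^3$ and equals $\psi_\theta'''(3z)/\psi_\theta'(z)^3$ at $(\psi_\theta(z),\psi_\theta(z),\psi_\theta(z))$. With $p:=1-e^{-\theta}\neq0$, this expression tends to $\theta^2/p^2$ as $z\to\infty$ and to $\theta^2(1+p)/p^2$ as $z\to0$.

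For the last assertion, take $I=\{1,\dots,d\}$ and note that in case $(ii)$ one of $J_1$, $J_2$ has at least two elements.
\end{proof}

\subsection{Uniform limits of Archimax copulas}
Let $\overline{\Cam}$ denote the closure of $\Cam$ in the uniform metric. For a bivariate copula $B$, the open set $\{t\in\I\colon B(t,t)<t\}$ is a union of disjoint open intervals $(\alpha,\beta)$. The copula $B$ is the ordinal sum of the corresponding \emph{summands}
$$
B_{\alpha,\beta}(u,v):=\frac{B\big(\alpha+(\beta-\alpha)u,\,\alpha+(\beta-\alpha)v\big)-\alpha}{\beta-\alpha},
$$
see \citep[Section 3.2.2]{nelsen}. The empty ordinal sum is $M$.

\begin{Lemma}\label{lem:closure}
If $B\in\overline{\Cam}$, then every summand of $B$ is an Archimax copula.
\end{Lemma}
\begin{proof}
Let $C_{\psi_n,\ell_n}\to B$. Fix one of the intervals $(\alpha,\beta)$ and a point $t_0\in(\alpha,\beta)$, and rescale the generators so that $\psi_n(1)=t_0$. Along a subsequence, $\ell_n$ converges to a stdf $\ell$, and $\psi_n$ converges locally uniformly on $(0,\infty)$ to a convex, non-increasing function $\psi$. The identity $C_{\psi_n,\ell_n}(\psi_n(x),\psi_n(y))=\psi_n(\ell_n(x,y))$ holds for all $x,y>0$, since both sides vanish if $\max\{x,y\}\geq\varphi_n(0)$. In the limit we get
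$$
B(\psi(x),\psi(y))=\psi(\ell(x,y))\qquad\text{for all }x,y>0 .
$$
Letting $x=y$ tend to $\infty$ and to $0$ shows that $B(t,t)=t$ for $t=\psi(\infty)$ and for $t=\psi(0+)$. Since $B(t_0,t_0)<t_0$, we have $\ell(1,1)>1$. By convexity, $\psi$ is strictly decreasing wherever it exceeds $\psi(\infty)$. Hence $B(t,t)<t$ for $\psi(\infty)<t<\psi(0+)$, and consequently $\psi(\infty)=\alpha$ and $\psi(0+)=\beta$. Thus $B_{\alpha,\beta}$ is the Archimax copula with generator $(\psi-\alpha)/(\beta-\alpha)$ and stdf $\ell$.
\end{proof}

\begin{theorem}\label{thm:closure}
A bivariate copula $B$ fulfills $B\in\overline{\Cam}$ and $\hat B\in\overline{\Cam}$ if, and only if $B$ is an ordinal sum of Frank copulas.
\end{theorem}
\begin{proof}
The summands of $\hat B$ are the survival copulas of the summands of $B$. Necessity therefore follows from Lemma \ref{lem:closure} and Theorem \ref{thm:main}. Conversely, if $B$ is an ordinal sum of Frank copulas, then so is $\hat B$, and both are associative. By \citep{kmp2001}, every associative copula is a uniform limit of Archimedean copulas.
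\end{proof}

\begin{Cor}
Let $B$ be a radially symmetric bivariate copula with $B(t,t)<t$ for all $t\in(0,1)$. If $B$ is not a Frank copula, then its uniform distance to $\Cam$ is positive.
\end{Cor}
\begin{proof}
Otherwise $B=\hat B\in\overline{\Cam}$. Since $B$ is its own only summand, Theorem \ref{thm:closure} would make it a Frank copula.
\end{proof}

\begin{Ex}
The corollary applies to every Gaussian copula with correlation in $(-1,1)\setminus\{0\}$ and to every Student $t$ copula with correlation parameter in $(-1,1)$. These copulas are radially symmetric and have positive, unbounded densities, whereas the density of $F_\theta$ is bounded for every $\theta\in\R$.
\end{Ex}

\section{Appendix}
\subsection{Auxiliary lemmas}
\begin{Lemma}\label{lem:Aaff}
Let $K\colon\R\to\R$ be continuous. If $K(\cdot+\delta)-K$ is constant for uncountably many $\delta$, then $K$ is affine.
\end{Lemma}
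\begin{proof}
The numbers $\delta$ with this property form a closed subgroup of $\R$. Being uncountable, this subgroup is $\R$. So $K-K(0)$ is additive and continuous.
\end{proof}

The next lemma is applied to $\ell$, and to $\tl$ with its arguments exchanged.

\begin{Lemma}\label{lem:Acomp}
Let $\ell$ be a bivariate stdf with $\ell(t,1)>1$ for all $t>0$, let $h(w):=-\log\log\ell(e^{-w},1)$, and let $w_n\to\infty$. Suppose that the functions $h(w_n+\cdot)-h(w_n)$ are pointwise bounded. Then a subsequence converges locally uniformly to a locally Lipschitz function $H$. This function is differentiable outside a countable set, and $H(s)-s$ is non-decreasing.
\end{Lemma}
\begin{proof}
By Helly's theorem, a subsequence converges pointwise to a finite function $H$. Since $\log\ell(t,1)\sim\ell(t,1)-1$ as $t\downarrow0$, along this subsequence
$$
e^{-H(-\log t)}=\lim_{n\to\infty}\frac{\ell(te^{-w_n},1)-1}{\ell(e^{-w_n},1)-1}\qquad\text{for every }t>0 .
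$$
The quotients on the right are convex in $t$ and vanish at $t=0$. Hence the left-hand side is a positive convex function of $t\in(0,\infty)$, and its ratio to $t$ is non-decreasing. This gives the stated properties of $H$. The convergence is locally uniform because the functions are monotone and the limit is continuous.
\end{proof}

The following lemma is an instance of the standard fact that compact orbits of flows are periodic.

\begin{Lemma}\label{lem:Aorbit}
Let $T\colon\R\to\R$ be Lipschitz continuous, and suppose that $T(\cdot+w)-T$ is non-constant for every $w>0$. Then there is a sequence $b_n\to-\infty$ such that $T_{b_n}$ converges locally uniformly to a function which differs from $T_w$ for every $w\in\R$.
\end{Lemma}
\begin{proof}
Let $\Omega$ be the set of all locally uniform limits of sequences $T_{b_n}$ with $b_n\to-\infty$. By the Arzel\`a--Ascoli theorem, $\Omega$ is a non-empty compact metrizable space. The shifts $S\mapsto S_w$ act on it as a group of homeomorphisms. If the assertion were false, then $\Omega=\{T_w\colon w\in\R\}$. So $\Omega$ would be the union of the compact sets $\Omega_m:=\{T_w\colon|w|\leq m\}$, $m\in\mathbb N$. By Baire's theorem, some $\Omega_m$ contains a non-empty open subset of $\Omega$. The shifts of this subset cover $\Omega$, and by compactness finitely many of them suffice. Hence $\Omega=\Omega_{m'}$ for some $m'$, and $T_{m'+1}=T_w$ for some $w\leq m'$. Then $T(\cdot+m'+1-w)-T$ is constant, a contradiction.
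\end{proof}

\begin{Lemma}\label{lem:Agoldie}
Let $\Gamma\colon(0,\infty)\to(0,\infty)$ be non-decreasing with $\Gamma(0+)=0$, and let $\chi\colon(0,\infty)\to\I$. If $\Gamma(s+s')=\Gamma(s)+\chi(s)\Gamma(s')$ for all $s,s'>0$, then $\Gamma(s)=\alpha s$ or $\Gamma(s)=(1-e^{-\alpha s})/\beta$ for some $\alpha,\beta>0$.
\end{Lemma}
\begin{proof}
Exchanging $s$ and $s'$ shows that $(1-\chi(s))/\Gamma(s)$ equals a constant $\beta\geq0$. If $\beta=0$, then $\Gamma$ is additive and monotone, hence linear. If $\beta>0$, then $\chi=1-\beta\Gamma$ is monotone and fulfills $\chi(s+s')=\chi(s)\chi(s')$, $\chi<1$ and $\chi(0+)=1$. Hence $\chi(s)=e^{-\alpha s}$ with $\alpha>0$.
\end{proof}

\end{document}
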